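# The ghost pictures of the deautoconvolution algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a wrong answer of the Choi–Lanterman deautoconvolution algorithm can look like when the data are noiseless. We answer in the limit of fine grids, where images are compared as probability measures under weak convergence. A picture $Q$ is a limit of outputs, for suitably chosen true images tending to $P$, if and only if $P*P$ is the law of a sum of two *possibly dependent* random vectors of law $Q$. For every such pair we construct strictly positive true images on which the algorithm, started from the uniform estimate or from any nearly uniform one, is close to $Q$ after four iterations and stays close forever. The same condition describes the limits of strict local minimizers of the *I*-divergence. These are worst-case results: the true images have a specially designed fine structure.

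## 1. Introduction

Choi and Lanterman [1] recover a nonnegative image from its autoconvolution by a multiplicative iteration that decreases Csiszár's *I*-divergence. They start from a uniform estimate and judge the result by its resemblance to the original. With noiseless data, the original is the only global minimizer. The objective is not convex, however, so the iteration might settle somewhere else.

We ask how much of the original must be visible in such an outcome. One might expect a wrong answer to be a grainy copy of the truth, which looks correct from a distance. We show that this need not be so, and we determine all the pictures that can be seen in place of a given one. We call them its *ghosts*.

The data specify the law of a sum of two independent, identically distributed random vectors. Our result is that, in the worst case over the fine structure of the true image, the algorithm retains everything in this description except the word "independent".

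### *1.1. Background on local minima*

The algorithm is modeled on the Schulz–Snyder iteration for autocorrelations [2], for which trapping in local minima was demonstrated numerically in [3]. For autoconvolutions, [1] reports no trapping and leaves the existence of nonglobal minima open.

The closest later work is that of Finesso and Spreij [4]. They derive the algorithm as an alternating minimization in the sense of Csiszár and Tusnády [5], prove that its limit points are Kuhn–Tucker points, and report numerical evidence of multiple local minima. They treat truncated data in [6]. We use their lifting of the problem to pairs of pixels throughout.

Bad local optima are known to trap the EM algorithm for Gaussian mixtures [7], and the local optima of a sparse blind deconvolution problem are described in [8]. We know of no earlier description of the possible outputs of the deautoconvolution algorithm, and of no earlier proof that the uniform start can fail on noiseless data.

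### *1.2. Motivation*

The laws of sums of dependent variables with given marginals are studied in risk aggregation [9, 10]. They appear here because each iteration divides the data among pairs of pixels and returns the marginal of the resulting coupling. This easily gives a necessary condition on the output. Our task is to show that local optimality, exact data and the uniform start impose no further condition.

The construction begins with a classical ambiguity of blind deconvolution: the factors of a convolution can be regrouped and translated in opposite directions (compare [11, 12]). We apply it separately to many small parts of the data. We then add a faint pattern to the true image that steers the first four iterations to the regrouped solution.

### *1.3. Organization*

Section 2 states the results, and Section 3 collects general properties of the iteration. Section 4 constructs the ghosts. Section 5 shows that the iteration reaches them and cannot leave. Examples and closing remarks occupy Sections 6 and 7.

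## 2. Problem statement

Fix a dimension $d\ge1$. Let $\mathcal N=\{0,\dots,N\}^d$ and $V=(N+1)^d$. An *image* is a probability vector on $\mathcal N$, extended by zero to $\mathbb Z^d$. The uniform image is denoted by $f$, and the unit mass at $n$ by $\delta_n$. We write $x(E)=\sum_{n\in E}x(n)$ and use the total variation distance $\|x-x'\|=\frac12\sum_n|x(n)-x'(n)|$.

The data are a probability vector $y$ on $\{0,\dots,2N\}^d$. They are noiseless if $y=p*p$ for an image $p$. The objective is

$$I(y\|x*x)=\sum_m\Big\{y(m)\ln\frac{y(m)}{(x*x)(m)}+(x*x)(m)-y(m)\Big\}. \tag{1}$$

Multiplying an image $x$ by $s>0$ adds $s^2-1-\ln s^2$ to (1). Local minimality among images is therefore equivalent to local minimality among all nonnegative functions on $\mathcal N$, and likewise for strict local minimality.

Call an image $x$ *admissible* if (1) is finite. The algorithm of [1] is $x^{(k+1)}=Tx^{(k)}$, where

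$$Tx(n)=x(n)\,r_x(n),\qquad r_x(n)=\sum_{m:\,y(m)>0}x(m-n)\frac{y(m)}{(x*x)(m)}. \tag{2}$$

By the Kuhn–Tucker conditions, every local minimizer is a fixed point of $T$.

Fix any sequence $\ell=\ell_N\ge\ln N$ with $\ell=N^{o(1)}$. An image $x$ is *nearly uniform* if $\ell^{-1}f\le x\le\ell f$. This includes the uniform start and its random perturbations by bounded factors.

A *picture* is a Borel probability measure on $[0,1]^d$. The picture of an image is $[x]=\sum_nx(n)\delta_{n/N}$. Let $\operatorname{dist}$ be the Wasserstein-1 distance for the maximum norm. It metrizes weak convergence, and $\operatorname{dist}([x],[x'])\le\|x-x'\|$. For a picture $P$, define

$$\mathcal C(P)=\{\text{pictures }Q:\ \text{there exist }X\sim Q\text{ and }X'\sim Q\text{ with }X+X'\sim P*P\}. \tag{3}$$

Any dependence between $X$ and $X'$ is allowed. The set $\mathcal C(P)$ is convex and compact, because mixtures and weak limits of such couplings are again such couplings.

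**Theorem 1. (Characterization of the Ghosts)**
*For pictures $P$ and $Q$, the following are equivalent. All sequences are indexed by the sufficiently large $N$.*

*(a) $Q\in\mathcal C(P)$.*

*(b) There are images $p_N$, and fixed points $x_N$ for the data $p_N*p_N$, such that $[p_N]\to P$ and $[x_N]\to Q$.*

*(c) Statement (b) holds with every $x_N$ a strict local minimizer.*

*(d) There are strictly positive images $p_N$ with $[p_N]\to P$ for which the iterates with data $p_N*p_N$ satisfy*

$$\sup_{x^{(0)}\text{ nearly uniform}}\ \sup_{k\ge4}\ \operatorname{dist}([x^{(k)}],Q)\longrightarrow0 .$$

We deduce this from a stronger statement, in which one image carries all the ghosts.

**Theorem 2. (One Image, All Ghosts)**
*Let $P$ be a picture and let $\eta>0$. For all sufficiently large $N$ there is an image $p^\circ$, with $\operatorname{dist}([p^\circ],P)<\eta$, that has the following property. For every $Q\in\mathcal C(P)$ there is an image $g$, with $\operatorname{dist}([g],Q)<\eta$ and with support disjoint from that of $p^\circ$, such that:*

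*(i) $g$ is a strict local minimizer for the data $p^\circ*p^\circ$;*

*(ii) there is a nonempty open set of strictly positive images $p$, with $\|p-p^\circ\|<\eta$, for which the iterates with data $p*p$ satisfy $\|x^{(k)}-g\|<\eta$ for every nearly uniform $x^{(0)}$ and every $k\ge4$.*

Here "open" is relative to the simplex of images.

## 3. Properties of the iteration

For admissible $x$, define

$$\pi_x(n,n')=y(n+n')\frac{x(n)x(n')}{(x*x)(n+n')}, \tag{4}$$

with the value zero when $y(n+n')=0$. This is a symmetric probability vector on $\mathcal N^2$. Its marginals equal $Tx$, and the sum $n+n'$ has law $y$. Let

$$J(\pi_x)=I(\pi_x\|Tx\otimes Tx)=2H(Tx)-H(\pi_x)$$

be its mutual information, where $H$ is entropy. Along the iteration we write $\pi_k=\pi_{x^{(k)}}$. The first property restates the descent argument of [4].

**Property 1. (Descent)**
*If $x$ is admissible, so is $Tx$, and*

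$$I(y\|Tx*Tx)\le J(\pi_x)=I(y\|x*x)-2I(Tx\|x). \tag{5}$$

*In particular, $J(\pi_k)$ is nonincreasing in $k$.*

*Proof.* By (4), $I(y\|x*x)=I(\pi_x\|x\otimes x)$. Inserting $Tx\otimes Tx$ in the logarithm gives the equality. The inequality is the log-sum inequality applied on each set $\{n+n'=m\}$. □

**Property 2. (Necessity)**
*Let $[p_N]\to P$, and let $x_N$ be in the range of $T$ for the data $p_N*p_N$. Then every limit point of $[x_N]$ belongs to $\mathcal C(P)$.*

*Proof.* Rescale by $1/N$ the couplings (4) whose marginals are $x_N$, and pass to a weakly convergent subsequence. Both marginals and the law of the sum pass to the limit. □

The next two properties concern the following situation. Let $g$ be a fixed point for data $y^\circ$, and let $\pi^\circ$ be its coupling (4). Put $B=\operatorname{supp}g$ and $S=\operatorname{supp}y^\circ$. Assume that

$$\text{each }m\in S\text{ is a sum of two elements of }B\text{ in exactly one way, up to order.} \tag{6}$$

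A pair $(n,n')\in\mathcal N^2$ with $n+n'\in S$ is *right* if both members lie in $B$, and *wrong* otherwise. Let $\mathcal R$ and $\mathcal W$ be the sets of right and wrong pairs. For an image $x$ and $m\in S$, let $\omega_x(m)$ be the fraction of $(x*x)(m)$ contributed by wrong pairs. Set $\omega_x(m)=1$ if $(x*x)(m)=0$.

**Property 3. (Wrong Pairs Control the Error)**
*Assume (6). For arbitrary data $y$ and any $x$ admissible for $y$,*

$$\|\pi_x-\pi^\circ\|\le\|y-y^\circ\|+\min\Big\{\pi_x(\mathcal W),\ \sum_{m\in S}y^\circ(m)\omega_x(m)\Big\}. \tag{7}$$

*Proof.* Both couplings are symmetric, and $\pi^\circ$ is carried by $\mathcal R$. By (6), the left side equals

$$\sum_{m\in S}\big(y^\circ(m)-y(m)(1-\omega_x(m))\big)_+ .$$

The quantity in parentheses equals both $(y^\circ-y)+y\omega_x$ and $(y^\circ-y)(1-\omega_x)+y^\circ\omega_x$, evaluated at $m$. These two forms give the two bounds. □

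**Property 4. (Stability)**
*Assume (6), take $y=y^\circ$, and suppose that $r_g<1$ on $\mathcal N\setminus B$. Then $g$ attracts all nearby images and is a strict local minimizer.*

*Proof.* Choose $\rho<1$ and $s>0$ such that every image $x$ with $\|x-g\|\le s$ is admissible and has $r_x\le\rho$ on $\mathcal N\setminus B$. For such $x$, (2) and (7) give

$$Tx(B^c)\le\rho\,x(B^c),\qquad\|Tx-g\|\le\pi_x(\mathcal W)\le2\,Tx(B^c).$$

If $\|x-g\|\le s/2$, induction yields $\|T^kx-g\|\le\rho^ks$ for all $k$. If also $x\ne g$, it follows that $Tx\neq x$. By (5) and continuity at $g$,

$$I(y^\circ\|x*x)>I(y^\circ\|Tx*Tx)\ge I(y^\circ\|g*g).\qquad\square$$

## 4. Construction of the ghosts

Fix $P$ and $\eta$, and put $\theta=\min(\eta,\frac12)/6$. Choose finitely many $Q_s\in\mathcal C(P)$ so that every member of $\mathcal C(P)$ is within $\theta$ of one of them.

For an integer $K$, let $e=(i,j)$ range over $1\le i\le j\le K$. Put $w_e=2/K^2$ if $i<j$, and $w_e=1/K^2$ if $i=j$. These weights sum to one.

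**Lemma 1. (Coarse Positions)**
*There are an integer $K$ and points $z_i,v_e^s,\tilde v_e^s\in[3\theta,1-3\theta]^d$ such that $v_e^s+\tilde v_e^s=z_i+z_j$ and, for every $s$,*

$$\operatorname{dist}\Big(\frac1K\sum_i\delta_{z_i},P\Big)<4\theta,\qquad\operatorname{dist}\Big(\sum_e\frac{w_e}2(\delta_{v_e^s}+\delta_{\tilde v_e^s}),Q_s\Big)<4\theta .$$

*Proof.* Draw the $z_i$ independently from $P$. For each $s$, take a coupling $(X,X')$ for $Q_s$ as in (3). Given the $z_i$, draw the pairs $(v_e^s,\tilde v_e^s)$ with $i<j$ independently from the conditional law of $(X,X')$ given $X+X'=z_i+z_j$. For $i=j$, take both points equal to $z_i$.

For $i<j$, each of the two points has unconditional law $Q_s$. Pairs with disjoint indices are independent, and the diagonal has total weight $1/K$. The integral of a fixed continuous function against either empirical measure therefore has bias and variance $O(1/K)$.

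By the Arzelà–Ascoli theorem, finitely many test functions determine $\operatorname{dist}$ to any prescribed accuracy. Hence, for large $K$, all the distances are less than $\theta$ with positive probability. Fix such an outcome and apply $v\mapsto3\theta(1,\dots,1)+(1-6\theta)v$ to every point. This map preserves the sum relations and moves each point by at most $3\theta$. □

From now on $K$ is fixed and $N\to\infty$. Put

$$\Gamma=2K^2,\qquad\gamma=\ell^{-2},\qquad L=\big\lceil\exp\sqrt{\ln\ell\,\ln N}\,\big\rceil,\qquad\nu=(N,\dots,N).$$

Then $\ell=L^{o(1)}$, $L=N^{o(1)}$ and $\gamma\ln N\to0$.

We shall choose the following vectors in $\mathbb Z^d$, each within $\theta N/10$ of its target in the maximum norm:

- $\alpha_{il}$ and $\beta_{il}$, for $1\le i\le K$ and $1\le l\le L$, with target $Nz_i/2$;
- $t_e^s$, with target $N(v_e^s-\tilde v_e^s)/2$;
- $c$, with target $\theta\nu$.

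An *expression* is a formal integer combination of these symbols and $\nu$. Its *length* is the sum of the absolute values of its coefficients. The next lemma is the usual random construction of a Sidon-type set.

**Lemma 2. (No Accidental Coincidences)**
*For large $N$, the vectors can be chosen so that no nonzero expression of length at most $20$ has value zero.*

*Proof.* Choose them independently and uniformly in their ranges. A nonzero multiple of $\nu$ never vanishes. Any other nonzero expression vanishes with probability $O(1/V)$, as is seen by conditioning on all but one of its random symbols. The number of expressions is $O(L^{20})=o(V)$. □

Every relation considered below has length at most $20$, so it holds numerically only if it holds formally.

Let $a_i$ and $b_i$ be the uniform probability vectors on $\{\alpha_{il}\}_l$ and $\{\beta_{il}\}_l$. Fix $s$, write $t_e=t_e^s$, and define

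$$p^\circ=\frac1K\sum_ia_i*b_i,\qquad g=\sum_{e=(i,j)}\frac{w_e}2\big(a_i*a_j*\delta_{t_e}+b_i*b_j*\delta_{-t_e}\big). \tag{8}$$

The image $p^\circ$ does not depend on $s$. The three kinds of summands are supported within $0.3\theta N$ of $Nz_i$, $Nv_e^s$ and $N\tilde v_e^s$, respectively. Thus $p^\circ$ and $g$ are supported in $[2\theta N,(1-2\theta)N]^d$, and

$$\operatorname{dist}([p^\circ],P)<5\theta,\qquad\operatorname{dist}([g],Q_s)<5\theta. \tag{9}$$

Put

$$y^\circ=p^\circ*p^\circ=\sum_ew_e\,a_i*a_j*b_i*b_j,$$

and let $A$, $B$ and $S$ be the supports of $p^\circ$, $g$ and $y^\circ$. Lemma 2 gives $A\cap B=\emptyset$ and

$$p^\circ\le L^{-2},\qquad(\Gamma L^2)^{-1}\le g\le2L^{-2}\ \text{ on }B,\qquad|S|\le K^2L^4. \tag{10}$$

**Lemma 3. (The Ghost Is Stable)**
*The image $g$ is a fixed point for $y^\circ$ and satisfies (6). The ratio $u=y^\circ/(g*g)$ lies in $[1,\Gamma]$ on $S$. Moreover,*

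$$g(S-n)\le8/L\qquad\text{for all }n\notin B. \tag{11}$$

*Consequently, $g$ is a strict local minimizer for $y^\circ$ when $N$ is large.*

*Proof.* An element of $S$ has the form $m=\alpha_{il}+\alpha_{jl'}+\beta_{il''}+\beta_{jl'''}$. In a representation $m=n+n'$ with $n,n'\in B$, the $t$-symbols must cancel. Up to order, this forces

$$n=\alpha_{il}+\alpha_{jl'}+t_e,\qquad n'=\beta_{il''}+\beta_{jl'''}-t_e,\qquad e=(i,j).$$

This proves (6). We also have $y^\circ(m)=4g(n)g(n')/w_e$ and $(g*g)(m)=2g(n)g(n')$. Hence $u(m)=2/w_e\in\{K^2,2K^2\}$. The partners of $n$ in $B$ have total $g$-mass $w_e/2$, as do those of $n'$. Therefore $r_g=1$ on $B$, and $g$ is a fixed point.

For (11), we may assume that $n\in S-B$. Then $n$ is given by an expression of length at most $7$ that contains at most four $\alpha$-symbols and at most four $\beta$-symbols. Draw $n'=\alpha_{il}+\alpha_{jl'}+t_e$ with $l,l'$ independent and uniform. With probability at least $1-8/L$, neither $\alpha_{il}$ nor $\alpha_{jl'}$ occurs in $n$.

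Suppose that this event holds and that $n+n'\in S$. The $\alpha$-part of $n+n'$ must then be exactly $\alpha_{il}+\alpha_{jl'}$. Its $\beta$-part therefore has the form $\beta_{il''}+\beta_{jl'''}$. This gives $n=\beta_{il''}+\beta_{jl'''}-t_e\in B$, a contradiction. Hence $a_i*a_j*\delta_{t_e}$ gives mass at most $8/L$ to $S-n$. The same argument applies to $b_i*b_j*\delta_{-t_e}$, and averaging gives (11).

Finally, $r_g(n)\le\Gamma g(S-n)\le8\Gamma/L<1$ off $B$, so Property 4 applies. □

## 5. Capture of the iterates

The neighborhood supplied by Property 4 may shrink as $N$ grows, and it concerns only the data $y^\circ$. We first replace it by a trap that tolerates a change of size $8\gamma$ in the data. We then steer the iteration into that trap.

**Lemma 4. (No Escape)**
*Let $\kappa>0$. The following holds for all sufficiently large $N$. If $\|y-y^\circ\|\le8\gamma$, and the iteration with data $y$ satisfies $\|\pi_3-\pi^\circ\|\le8\gamma$, then $\|x^{(k)}-g\|\le\kappa$ for every $k\ge4$.*

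*Proof.* Put $\tau_k=\|\pi_k-\pi^\circ\|$ and

$$J^\circ=J(\pi^\circ)=\sum_{m\in S}y^\circ(m)\ln u(m).$$

Taking marginals gives $\|x^{(k+1)}-g\|\le\tau_k$. All $o(1)$ terms below are uniform in $k$, in $y$ and in the initial estimate.

*Step 1: the mutual information starts low.* Suppose that two probability vectors on a set of size $M$ are at $\ell^1$-distance $\zeta\le\frac12$. Their entropies then differ by at most $\zeta\ln(M/\zeta)$ [13, Theorem 16.3.2]. Apply this to $\pi_3$ and $\pi^\circ$, and also to their marginals. Since $\gamma\ln N\to0$, Property 1 gives

$$J(\pi_k)\le J(\pi_3)\le J^\circ+o(1)\qquad(k\ge3). \tag{12}$$

*Step 2: the error cannot jump.* Let $k\ge4$, $x=x^{(k)}$ and $\xi=\|x-g\|$. The set $D=\{n\in B:x(n)<g(n)/2\}$ satisfies $g(D)\le2\xi$. The points $m\in S$ whose right pair meets $D$ therefore have $y^\circ$-mass at most $4\xi$. For every other $m\in S$,

$$(x*x)(m)\ge\tfrac14(g*g)(m)\ge y^\circ(m)/(4\Gamma).$$

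Also $(x\otimes x)(\mathcal W)\le2x(B^c)\le2\xi$. Thus $\sum_Sy^\circ\omega_x\le(4+8\Gamma)\xi$, and (7) gives

$$\tau_k\le8\gamma+(4+8\Gamma)\tau_{k-1}. \tag{13}$$

*Step 3: there is a barrier.* Now write $\pi=\pi_k$, $\tau=\tau_k$ and $x=x^{(k+1)}$. Put $\lambda=\exp(3\Gamma+1)$. To each term of $J(\pi)=\sum\pi\ln\frac{\pi}{x\otimes x}$ we apply the inequality

$$a\ln(a/b)\ge a(1+\ln\psi)-\psi b\qquad(\psi>0).$$

We take $\psi=u(n+n')$ on $\mathcal R$, $\psi=\lambda$ on $\mathcal W$, and $\psi=\gamma$ on all other pairs.

The contribution of $\mathcal R$ would equal $J^\circ$ if $(\pi,x)$ were $(\pi^\circ,g)$. The functions $u$ and $1+\ln u$ take values in $[0,\Gamma]$, and $\|x\otimes x-g\otimes g\|\le2\tau$. This contribution is therefore at least $J^\circ-3\Gamma\tau$.

For $\mathcal W$, (7) and (11) give

$$\pi(\mathcal W)\ge\tau-8\gamma,\qquad(x\otimes x)(\mathcal W)\le2\sum_{n\notin B}x(n)\,x(S-n)\le2\tau(8/L+\tau).$$

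Its contribution is therefore at least $(3\Gamma+2)\tau-2\lambda\tau^2-o(1)$.

The remaining pairs have $\pi$-mass $y(S^c)\le8\gamma$. They contribute at least $-8\gamma\ln(1/\gamma)-\gamma=-o(1)$. Adding the three contributions, we obtain

$$J(\pi_k)\ge J^\circ+\tau_k-o(1)\qquad\text{whenever }\tau_k\le1/(2\lambda). \tag{14}$$

*Step 4: conclusion.* Decrease $\kappa$, if necessary, so that $(5+8\Gamma)\kappa\le1/(2\lambda)$. Take $N$ so large that $8\gamma\le\kappa$. Suppose that $k\ge4$ is the first index with $\tau_k>\kappa$. By (13), $\tau_k\le1/(2\lambda)$. Then (14) gives $J(\pi_k)\ge J^\circ+\kappa-o(1)$, which contradicts (12) for large $N$. □

We now add a faint pattern to $p^\circ$. Put $c'=\nu-c$, $\sigma=LV^{-1/2}$ and $\varepsilon=\sigma^{1/2}$, and let

$$p=(1-3\gamma-\varepsilon)\,p^\circ+\gamma\,(g*\delta_{-c}+\delta_c+\delta_{c'})+\varepsilon\,\delta_0. \tag{15}$$

The idea is as follows. The data $p*p$ contain a faint copy of $g$. Its individual pixels, of size about $L^{-2}$, are nevertheless much brighter than those of $y^\circ$, of size about $L^{-4}$. The corner pixel invites the algorithm to explain a datum $m$ as $m+0$. We have chosen $\sigma$ so that, at the third iteration, this explanation is competitive for the copy of $g$ and negligible for $y^\circ$. At the fourth iteration, the copy of $g$ then claims almost all of $y^\circ$.

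**Lemma 5. (Arrival in Four Iterations)**
*Let $y=p*p$ with $p$ as in (15). For large $N$ we have $\|y-y^\circ\|\le7\gamma$. Uniformly over the nearly uniform $x^{(0)}$, we also have $\|\pi_3-\pi^\circ\|\le7\gamma+o(\gamma)$.*

*Proof.* The first claim follows from $\|y-y^\circ\|\le2\|p-p^\circ\|\le6\gamma+2\varepsilon$ and $\varepsilon=N^{-d/4+o(1)}$.

Write $F\lesssim G$ if $F\le C\ell^CG$ for a constant $C$ that depends only on $d$, $K$ and $\theta$. Write $F\asymp G$ if both $F\lesssim G$ and $G\lesssim F$. From (15),

$$y(0)=\sigma,\qquad y(\nu)\ge2\gamma^2,\qquad y\ge2\gamma^2g,\qquad\sigma^2V=L^2. \tag{16}$$

Let $\mathcal M=\operatorname{supp}y\setminus\{0\}$. All nonzero points of $\operatorname{supp}p$ lie in $[\theta N/2,(1-\theta/2)N]^d$. Hence $\mathcal M\subset[\theta N/2,(2-\theta)N]^d$, and so $f*f\asymp1/V$ on $\mathcal M$.

For a nonnegative function $\mu$, put

$$Y\mu(n)=\sum_{m\in\mathcal M}y(m)\,\mu(m-n).$$

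The operator $Y$ does not increase total mass, and $Y\delta_0=y1_{\mathcal M}$. Moreover $Yf\asymp1/V$ on $\mathcal N$, where the lower bound comes from the term $m=\nu$.

The datum $0$ has only the representation $0+0$. Therefore (2) gives, on $\mathcal N$,

$$Tx\lesssim\sigma\delta_0+V\,x\cdot Yx\qquad\text{if }x*x\gtrsim1/V\text{ on }\mathcal M. \tag{17}$$

If $x*x\asymp1/V$ on $\mathcal M$, then (17) holds with $\asymp$.

*Step 1: the first two iterates.* Since $x^{(0)}\asymp f$, we obtain $x^{(1)}\asymp f+\sigma\delta_0$. Thus $x^{(1)}*x^{(1)}\asymp1/V$ on $\mathcal M$. Put $h=\delta_0+y$. A second application of (17) gives, on $\mathcal N$,

$$x^{(2)}\asymp\sigma\delta_0+V(f+\sigma\delta_0)(V^{-1}+\sigma y1_{\mathcal M})\asymp f+\sigma h. \tag{18}$$

It follows that

$$V^{-1}\lesssim x^{(2)}*x^{(2)}\lesssim V^{-1}+\sigma^2\,h*h\qquad\text{on }\mathcal M. \tag{19}$$

*Step 2: the third iterate contains $g$.* Let $q=p^\circ+g*\delta_{-c}$. By (10), $q\le3L^{-2}$. The image $p$ is the sum of a part carried by $\{0,c,c'\}$ and a part bounded by $q$.

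Let $n\in B$. By Lemma 2, $n$ is not a sum of at most four elements of $\{0,c,c'\}$. Hence $p^{*j}(n)\le3jL^{-2}$ for $j=2,4$, and so $(h*h)(n)\lesssim L^{-2}$. Now (16) and (19) give $(x^{(2)}*x^{(2)})(n)\lesssim1/V$. On the other hand, (10), (16) and (18) give

$$x^{(2)}(n)\,x^{(2)}(0)\gtrsim\sigma^2y(n)\gtrsim1/V.$$

Consequently,

$$x^{(3)}(n)\ge\pi_2(n,0)\gtrsim y(n)\gtrsim g(n)\qquad(n\in B). \tag{20}$$

*Step 3: the third iterate has few wrong pairs.* Define

$$\mathcal H=\{0,2c,\nu,2c'\}\cup(A+c)\cup(A+c')\cup B\cup(B+\nu-2c).$$

Expanding $p*p$ shows that $y\le q*q+2\varepsilon$ off $\mathcal H$. The function $q*q$ is a nonnegative combination, of total weight $4$, of translates of fourfold convolutions of the $a_i$ and $b_i$. By Lemma 2, each such convolution is at most $24L^{-4}$. Hence $y\lesssim L^{-4}$ off $\mathcal H$.

On $\mathcal N\setminus\mathcal H$, relations (16)–(19) now give

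$$x^{(3)}\lesssim V(V^{-1}+\sigma y)(V^{-1}+\sigma Yh)\lesssim f+\chi,\qquad\chi=\sigma y+(\sigma+L^{-2})\,Yh. \tag{21}$$

The total mass of $\chi$ is at most $3\sigma+2L^{-2}\lesssim L^{-2}$.

No wrong pair has both members in $\mathcal H$. Indeed, suppose that two elements of $\mathcal H$ have their sum in $S$. Counting $\alpha$- and $\beta$-symbols shows that both belong to the last four sets in the definition of $\mathcal H$. Their parts in $c$ and $\nu$ then lie among $c$, $\nu-c$, $0$ and $\nu-2c$. Two of these sum to zero only if both are zero. So both elements lie in $B$.

Using (21), and then (10), we conclude that

$$(x^{(3)}\otimes x^{(3)})(\mathcal W)\le2\sum_{n\notin\mathcal H}x^{(3)}(n)\,x^{(3)}(S-n)\lesssim\frac{|S|}V+L^{-2}\lesssim L^{-2}. \tag{22}$$

*Step 4: the fourth iterate.* By (20) and Lemma 3, $x^{(3)}*x^{(3)}\gtrsim g*g\gtrsim y^\circ$ on $S$. Together with (22), this gives

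$$\sum_{m\in S}y^\circ(m)\,\omega_{x^{(3)}}(m)\lesssim L^{-2}.$$

Since $\ell=L^{o(1)}$, this sum is $o(\gamma)$. Property 3 completes the proof. □

*Proof of Theorem 2.* Given $Q$, choose $Q_s$ within $\theta$ of it, and take $p^\circ$ and $g$ from (8). The bounds on the pictures follow from (9), and (i) follows from Lemma 3.

For (ii), fix a large $N$. The coupling (4) is jointly continuous in $(x,y)$ on the set of admissible pairs. This is clear for entries with $y(n+n')>0$. For the other entries it follows from the bound $0\le\pi_x(n,n')\le y(n+n')$.

Thus $\pi_3$ is a continuous function of the true image and of the nearly uniform initial estimate. Both range over compact sets, so the continuity is uniform. By Lemma 5, the hypotheses of Lemma 4 hold for all true images in some open neighborhood of (15), simultaneously for all nearly uniform starts.

Shrink this neighborhood so that it lies within $\eta$ of $p^\circ$. Its strictly positive members form a nonempty open set, and Lemma 4 with $\kappa=\eta/2$ proves (ii) for them. There are only finitely many $s$, so one lower bound on $N$ serves for all $Q$. □

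*Proof of Theorem 1.* Apply Theorem 2 with $\eta=\eta_N$ tending to zero sufficiently slowly. This shows that (a) implies (c) and (d). Statement (c) implies (b). By Property 2, each of (b) and (d) implies (a). □

**Corollary. (Limit of the Set of Local Minimizers)**
*For every picture $P$ there are images $p_N$, with $[p_N]\to P$, for which the set of pictures of strict local minimizers of $I(p_N*p_N\|x*x)$ converges to $\mathcal C(P)$ in Hausdorff distance.*

*Proof.* Take $p_N=p^\circ$ with $\eta=\eta_N$ as above. By Theorem 2(i), every member of $\mathcal C(P)$ is within $\eta_N$ of the set in question. By Property 2 and compactness, that set eventually lies in any given neighborhood of $\mathcal C(P)$. □

## 6. Examples

**A ghost on an $8\times8$ grid.** The regrouping in (8) can be checked by hand in a small case. Let $p$ be uniform on $\{3,4\}^2\subset\{0,\dots,7\}^2$, and let $(\mu_0,\mu_1,\mu_2)=(\frac14,\frac12,\frac14)$. The data are $y(6+i,6+j)=\mu_i\mu_j$, with support $S=\{6,7,8\}^2$. Let $g$ consist of two bars,

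$$g(i,1)=\mu_i/2,\qquad g(6,5+j)=\mu_j/2\qquad(0\le i,j\le2).$$

Then (6) holds and $g*g=y/2$ on $S$, so $r_g(n)=2g(S-n)$. The square $S-n$ meets at most one bar, and it contains a whole bar exactly when $n\in\operatorname{supp}g$. Hence $r_g=1$ on the support, and $r_g\le\frac34$ elsewhere.

By Property 4, the two bars form a strict local minimizer, with divergence $\ln2$. Nonglobal minima, whose existence is left open in [1], thus occur already for a noiseless $2\times2$ block.

**An arbitrary drawing.** Let $P$ be supported in $[\frac38,\frac58]^d$, and let $G$ be any picture supported in $[\frac14,\frac13]^d$. Take independent $Z\sim P*P$ and $U\sim G$. Let $(X,X')$ be the pair $(U,Z-U)$ in random order. Its marginal $Q$ belongs to $\mathcal C(P)$.

Half of $Q$ is the drawing $G$, and the other half lies in $[\frac5{12},1]^d$. By Theorem 1(d), there are true images that look like $P$ on which the algorithm displays this drawing, in a region where $P$ has no intensity.

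**A blank output.** Let $d=1$, and let $P$ have a log-concave density with mean $\frac12$. Then $P*P$ has a unimodal density on $[0,2]$ with mean $1$. By [9, Theorem 3.2], every such law is the law of a sum of two variables that are each uniform on $[0,1]$. The uniform picture is therefore a ghost of $P$, however sharply peaked $P$ is.

**Sharp error bars.** For a continuous function $\varphi$ on $[0,1]^d$, let $\varphi_-(z)$ and $\varphi_+(z)$ be the minimum and maximum of $\frac12(\varphi(v)+\varphi(v'))$ over $v,v'\in[0,1]^d$ with $v+v'=z$. Then

$$\Big\{\int\varphi\,dQ:Q\in\mathcal C(P)\Big\}=\Big[\int\varphi_-\,d(P*P),\ \int\varphi_+\,d(P*P)\Big]. \tag{23}$$

The inclusion from left to right follows from (3); it is the standard bound used in [10]. To attain an endpoint, split $Z\sim P*P$ into a measurably chosen extremal pair, taken in random order. Convexity gives the values in between. By Theorem 1, (23) is exactly the range of limiting values that the measurement $\varphi$ can take on outputs.

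In particular, the centroid is always correct. The identity

$$\operatorname{Cov}(X+X')+\operatorname{Cov}(X-X')=4\operatorname{Cov}Q$$

gives $\operatorname{Cov}Q\succeq\frac12\operatorname{Cov}P$, with equality for $X=X'=Z/2$. Hence $\mathcal C(P)=\{P\}$ forces $P$ to be a point mass. That point cannot be the midpoint of two distinct points of the cube, so it is a corner. Conversely, if $X+X'$ is twice a corner, then both vectors equal that corner. The $2^d$ corner masses are therefore the only pictures with no ghost other than themselves.

## 7. Conclusions

For noiseless data, the possible fine-grid limits of the fixed points, of the strict local minimizers, and of the iterates from the uniform start all form the same set $\mathcal C(P)$. The failure of the uniform start occurs on open sets of strictly positive images. For these images, neither further iterations nor nearly uniform restarts repair it.

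A ghost can still be detected from its residual. Suppose that $[p_N]\to P$ and $[x_N]\to Q\ne P$. Lower semicontinuity of relative entropy gives

$$\liminf_N I(p_N*p_N\|x_N*x_N)\ge I(P*P\|Q*Q).$$

The right side is positive, because the Fourier transforms of $P$ and $Q$ are entire and equal one at the origin, so their squares determine them. In our construction with $\eta$ fixed, (5) and (12) bound the residual by $\ln(2K^2)+o(1)$ from the fourth iteration on.

Our true images approximate $P$ weakly, as a halftone does, and the proof requires very large grids. The results therefore do not contradict the successful experiments in [1]. We have not determined which ghosts remain when the true image is sampled from a fixed smooth density.
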